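\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calm}{\mathcal{M}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Non-identifiability of species trees from $k$-mer distances under changing population sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expected $k$-mer distances are known to generically identify the species tree under the multispecies coalescent, given at least five taxa, Jukes-Cantor substitutions, and a single population size. We ask how far this extends when the rate matrix is any known reversible one, there is no molecular clock, and population sizes may change any finite number of times along an edge.

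In this setting, and with at least four taxa, some finite set of word lengths identifies the unrooted species tree if and only if the substitution model is equal-input. For every other model and every finite set of word lengths, two different trees give the same expected distances on open sets of parameters. More is lost when short words are omitted. For almost every reversible DNA model and any finite set of word lengths that are all at least $k$, an open set of distance arrays is produced by every binary tree on $k+2$ taxa. For the lengths $k,\ldots,2k$, this number of taxa is optimal within a factor of three. The edges hidden in our examples are short in coalescent units.
\end{abstract}

\section{Introduction}

The $k$-mer vector of a sequence counts the occurrences of each word of length $k$. Since no alignment is needed to compare two such vectors, they are a convenient starting point for building trees. Allman, Rhodes and Sullivant \cite{ARS} computed the expectation of a weighted squared distance between $k$-mer vectors under a Markov model without indels. For any known reversible rate matrix, their formula can be inverted to recover the time separating two sequences.

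Durden and Sullivant \cite{DS} averaged this distance over genes whose trees follow the multispecies coalescent. Their identifiability results assume Jukes-Cantor substitutions and one population size for the whole species tree, but no molecular clock. They showed that a single word length generically identifies the unrooted tree on five or more taxa, and that any two word lengths determine the numerical parameters. They closed by proposing two extensions: more general substitution models, and population sizes that vary across the tree.

We make both extensions, and we let the population size change finitely many times along an edge. Such histories arise from the usual model, with one size per edge, as soon as some species are unsampled, because deleting a species merges two edges.

There are reasons to expect the tree to remain identifiable. Dasarathy, Nowak and Roch \cite{DNR} showed that under the Jukes-Cantor model the expected proportion of differing sites determines the tree, whatever the sizes on its edges. This proportion is essentially the $1$-mer distance. Allman, Long and Rhodes \cite{ALR} extended that result, using the log-det distance, to reversible models and to sizes that vary in time. So the tree can be found without knowing the population history. In addition, every new word length supplies a new moment of the divergence time of each pair of species.

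We show that the expectation is correct only for equal-input models, such as Jukes-Cantor and Felsenstein's 1981 model. Let the rate matrix be any other reversible one, let $K$ be any set of $r$ word lengths, and allow $2r$ constant pieces of history per edge. For every number $n\geq4$ of taxa, there are two different trees whose expected distances agree, for all $k\in K$, on open sets of parameters (Theorem \ref{thm:main}). One may take $K$ to consist of \emph{all} lengths up to the length of the genes. The true tree may have one size per edge, and the false tree then needs only arbitrarily small relative changes of size on two edges. The same failure occurs under the Jukes-Cantor model if $K$ contains neither $1$ nor two consecutive integers.

Omitting short words enlarges the ambiguity. For almost every reversible DNA model, a finite set of lengths that are all at least $k$ can fail to exclude \emph{any} tree on $k+2$ taxa (Theorem \ref{thm:all}). Here the true tree can have a single population size, as in \cite{DS}. In both constructions the hidden edges are short in coalescent units, and we give no lower bound on their lengths.

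The closest negative result we know is Steel's \cite{Steel}: under gamma-distributed rates with unknown shape, two different trees can have identical pairwise site pattern distributions. In our setting all sites evolve at one rate, the substitution process is known, and pairwise site patterns do identify the tree. The information is lost in passing to the $k$-mer distance. The impossibility theorem of Fan, Legried and Roch \cite{FLR} concerns sampling noise in the counts from one long sequence per taxon, whereas we grant exact expectations. The idea of perturbing a population history in directions that a statistic cannot see is due to Myers, Fefferman and Patterson \cite{MFP}, who studied a single population. We use such perturbations to imitate a change of tree.

Section \ref{sec:expected} sets up the model, and Section \ref{sec:indep} proves the independence lemmas on which the constructions rest. Sections \ref{sec:topology} and \ref{sec:all} contain the two constructions. Section \ref{sec:positive} gives positive results that show in which respects they are sharp, and Section \ref{sec:discussion} discusses a remedy and some open questions.

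\section{Expected $k$-mer Distances}\label{sec:expected}

In this section we express the expected distances in terms of the population history, and we define identifiability.

Throughout, $Q$ is a known irreducible reversible rate matrix on $L\geq2$ states, with stationary distribution $\pi$. Let $-\lambda_1,\ldots,-\lambda_d$ be its distinct nonzero eigenvalues, where $0<\lambda_1<\cdots<\lambda_d$, and let $\nu_1,\ldots,\nu_d$ be their multiplicities. Put
\begin{equation}\label{eq:phi}
\phi(\tau)=\tr e^{Q\tau}=1+\sum_{j=1}^d\nu_je^{-\lambda_j\tau},\qquad \tau\in\R .
\end{equation}
We have $d=1$ exactly when $Q=\lambda(\one\pi-I)$ for some $\lambda>0$, that is, when $Q$ is \emph{equal-input}. The Kimura 2-parameter model with unequal rates has $d=2$.

For a word $W\in[L]^k$, let $\pi^W$ be the product of the stationary probabilities of its letters, and let $X^W$ be the number of its occurrences in a sequence.

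\begin{proposition}[{\cite[Theorem 2.1]{ARS}}]\label{prop:ars}
Suppose that two sequences of length $m\geq k$ have independent stationary sites and are separated by time $\tau$ under $Q$, without indels. Then
\[
\E\Bigg[\sum_{W\in[L]^k}\frac{(X_1^W-X_2^W)^2}{\pi^W}\Bigg]=2(m-k+1)\big(L^k-\phi(\tau)^k\big).
\]
\end{proposition}

A \emph{species tree} $T$ is a rooted binary tree with leaves $[n]$ and an additional infinite edge above the root. Edge lengths are positive and are measured in substitution units. No clock is assumed. The edge directly above a non-leaf vertex is its \emph{stem}. Each stem is divided into $p$ \emph{epochs} of positive length, the last epoch above the root being infinite. Each epoch has a population size $\theta>0$, and two lineages in that epoch coalesce at \emph{rate} $1/\theta$. We sample one lineage per species, so sizes on pendant edges play no role.

The pendant edge lengths, the finite epoch lengths and the sizes range over an open positive orthant $\Theta_{T,p}$. Adjacent epochs may have equal sizes, so histories with fewer epochs are included. The model of \cite{DS} is the case in which all sizes are equal.

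It is convenient to give each vertex $v$ a \emph{height} $z(v)$, increasing toward the root, so that edge lengths are differences of heights. Heights are defined up to a common additive constant. The \emph{depth} of leaf $i$ is $\alpha_i=-z(i)$. Two lineages that meet at $v$ coalesce at a random height $Z_v$. If $\eta$ is the rate along the path upward from $v$, then
\[
S_v(z)=\Pr(Z_v>z)=\exp\Big(-\int_{z(v)}^z\eta\Big)\quad\text{for } z\geq z(v),
\]
and $S_v(z)=1$ for $z\leq z(v)$. If $v$ is the most recent common ancestor of $i$ and $j$, then the species are separated by time $t_{ij}=2z(v)+\alpha_i+\alpha_j$, and their sequences by time $\tau_{ij}=2Z_v+\alpha_i+\alpha_j$.

By Proposition \ref{prop:ars}, the expected $k$-mer distance between $i$ and $j$ is $2(m-k+1)(L^k-g_k(i,j))$, where
\[
g_k(i,j)=\E\big[\phi(\tau_{ij})^k\big].
\]
We work with the equivalent quantities $g_k(i,j)$ and call them distances as well. Expanding \eqref{eq:phi} gives
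\[
\phi(\tau)^k=1+\sum_{\gamma\in\Gamma_k}\kappa_{k,\gamma}e^{-\gamma\tau},
\]
where $\Gamma_k$ is a finite set of positive numbers and every $\kappa_{k,\gamma}$ is positive. Let $D_k=|\Gamma_k|$. Then $\Gamma_k\subseteq\Gamma_{k+1}$, $D_1=d$, and $k\leq D_k\leq\binom{k+d}{d}-1$. For equal-input models $D_k=k$. Finally, define the positive functions
\[
w_{k,\beta}(z)=-\frac{d}{dz}\,\phi(2z+\beta)^k .
\]

\begin{proposition}\label{prop:formula}
If $v$ is the most recent common ancestor of $i$ and $j$, and $\beta=\alpha_i+\alpha_j$, then
\begin{align}
g_k(i,j)&=1+\int_\R w_{k,\beta}(z)\,\big(1-S_v(z)\big)\,dz \label{eq:cdf}\\
&=1+\sum_{\gamma\in\Gamma_k}\kappa_{k,\gamma}\,e^{-\gamma\alpha_i}e^{-\gamma\alpha_j}\,\E\big[e^{-2\gamma Z_v}\big].\label{eq:laplace}
\end{align}
\end{proposition}

\begin{proof}
For the first formula, take expectations in $\phi(2Z_v+\beta)^k=1+\int_{Z_v}^\infty w_{k,\beta}$. The second follows from the expansion of $\phi^k$.
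\end{proof}

Each epoch contributes the integral of an exponential function to \eqref{eq:laplace}. Hence $g_k(i,j)$ is real analytic in the parameters. Its formula remains analytic when the length or the rate of a finite epoch passes through zero.

Let $K$ be a nonempty finite set of word lengths, and write $r=|K|$ and $g(i,j)=(g_k(i,j))_{k\in K}$. We obtain a map
\[
\Phi_{K,T}:\Theta_{T,p}\longrightarrow\R^{r\binom n2},\qquad x\longmapsto\big(g(i,j)\big)_{i<j}.
\]
Let $\calm_{K,T}$ be the union of its images over all $p$.

\begin{definition}\label{def:ident}
The set $K$ \emph{identifies the tree} on $n$ taxa with $p$ epochs if $\Phi_{K,T}(x)=\Phi_{K,T'}(x')$, with $x\in\Theta_{T,p}$ and $x'\in\Theta_{T',p}$, implies that $T$ and $T'$ have the same unrooted topology. It does so \emph{generically} if this holds after a set of measure zero is removed from each $\Theta_{T,p}$.
\end{definition}

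\section{Independence of Shifted Moments}\label{sec:indep}

Pairs with the same most recent common ancestor see the same population history, but through different shifts $\beta=\alpha_i+\alpha_j$. In this section we show that their distances can often be adjusted independently by changing that history. The first lemma treats two infinitely close shifts.

\begin{definition}
The set $K$ is \emph{flexible} for $Q$ if the $2r$ functions $(\phi^k)'$ and $(\phi^k)''$, $k\in K$, are linearly independent.
\end{definition}

\begin{lemma}\label{lem:flexible}
If $d\geq2$, then every $K$ is flexible. If $d=1$, then $K$ is flexible provided that it contains neither $1$ nor two consecutive integers.
\end{lemma}

\begin{proof}
Integrating a linear relation once gives
\begin{equation}\label{eq:relation}
P_1(\phi)+P_2'(\phi)\,\phi'=\text{constant},
\end{equation}
where $P_1(y)$ and $P_2(y)$ are linear combinations of the monomials $y^k$, $k\in K$. It suffices to show that $P_2=0$, because $P_1$ is then constant and hence zero.

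Suppose that $d\geq2$ and $P_2\neq0$. By \eqref{eq:relation}, there is a rational function $R$ with $\phi'+\lambda_d\phi=R(\phi)$. As $\tau\to-\infty$, we have $\phi\sim\nu_de^{-\lambda_d\tau}$ and
\[
\phi'+\lambda_d\phi=\lambda_d+\sum_{j<d}(\lambda_d-\lambda_j)\nu_je^{-\lambda_j\tau}\sim(\lambda_d-\lambda_{d-1})\nu_{d-1}e^{-\lambda_{d-1}\tau}.
\]
So $R(y)$ is asymptotic to a nonzero multiple of $y^{\lambda_{d-1}/\lambda_d}$ as $y\to\infty$. The exponent lies strictly between $0$ and $1$, which is impossible for a rational function.

If $d=1$, then $\phi'=-\lambda_1(\phi-1)$, so the polynomial $P_1(y)-\lambda_1(y-1)P_2'(y)$ is constant. Let $k\in K$. Since $k-1\notin K\cup\{0\}$, the coefficient of $y^{k-1}$ in this polynomial vanishes and equals $\lambda_1k$ times the coefficient of $y^k$ in $P_2$. Hence $P_2=0$.
\end{proof}

The next lemma treats many distinct shifts. We call $Q$ \emph{nonresonant} if $\lambda_1,\ldots,\lambda_d$ are linearly independent over $\mathbb Q$.

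Almost every reversible $Q$ is nonresonant with $d=L-1$. To see this, fix a nonzero integer linear form in the $L-1$ nonzero eigenvalues. Its product over all orderings of the eigenvalues is a polynomial in the entries of $Q$. This polynomial does not vanish on all reversible matrices, because symmetric rate matrices already realize an open set of spectra. There are only countably many such forms.

\begin{lemma}\label{lem:shifts}
Let $\beta_1,\ldots,\beta_N$ be distinct real numbers, and let $k=\min K$. Suppose that either
\begin{enumerate}
\item[(a)] $Q$ is nonresonant and $N\leq\binom{k+d-1}{d-1}$, or
\item[(b)] $K=\{k\}$ and $N\leq D_k$.
\end{enumerate}
Then the $rN$ functions $w_{l,\beta_i}$, for $l\in K$ and $i\in[N]$, are linearly independent.
\end{lemma}

\begin{proof}
A nontrivial relation says that some sum $\sum_{l,i}a_{l,i}\,\phi(\tau+\beta_i)^l$ is constant. Let $l$ be the largest length with a nonzero coefficient, and put $F(\gamma)=\sum_ia_{l,i}e^{-\gamma\beta_i}$. This nonzero exponential sum has at most $N$ terms, so it has at most $N-1$ real zeros.

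In case (b), the coefficient of $e^{-\gamma\tau}$ in the relation is $\kappa_{k,\gamma}F(\gamma)$. So $F$ vanishes at all $D_k\geq N$ points of $\Gamma_k$, a contradiction.

In case (a), consider the numbers $\gamma=\mu_1\lambda_1+\cdots+\mu_d\lambda_d$, where the $\mu_j$ are nonnegative integers with sum $l$. By nonresonance these numbers are distinct, and none of them lies in $\Gamma_{l'}$ for $l'<l$. The coefficient of $e^{-\gamma\tau}$ is therefore $\kappa_{l,\gamma}F(\gamma)$. This gives $\binom{l+d-1}{d-1}\geq N$ zeros of $F$, again a contradiction.
\end{proof}

We now turn independence into control of the distances. For a step function $h$ with bounded support, put $\hat h(z)=\int_{-\infty}^zh$. Adding $h$ to the rate above $v$ multiplies $S=S_v$ by $e^{-\hat h}$. By \eqref{eq:cdf}, the derivative of $g(i,j)$ in the direction $h$ is
\begin{equation}\label{eq:Lambda}
\Lambda_\beta(h)=\Big(\int_\R w_{k,\beta}\,S\,\hat h\,dz\Big)_{k\in K},\qquad\beta=\alpha_i+\alpha_j.
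\end{equation}

\begin{lemma}\label{lem:steps}
Let $S$ be continuous, positive and bounded. Let $\xi_1,\ldots,\xi_M$ be linearly independent finite combinations of functions $e^{-\gamma z}$ with $\gamma>0$, and suppose that $\xi_1>0$. Then any interval $[z_0,z_1]$ with $z_0<z_1$ has a partition into $M$ subintervals such that
\[
h\longmapsto\Big(\int_\R\xi_i\,S\,\hat h\,dz\Big)_{i\in[M]}
\]
is an isomorphism from the step functions on this partition, extended by zero, onto $\R^M$.
\end{lemma}

\begin{proof}
For $t\in[z_0,z_1]$, the indicator function of $[z_0,t]$ is sent to the vector $W(t)$ with entries
\[
W_i(t)=\int_{z_0}^\infty\xi_i(z)S(z)\big(\min(z,t)-z_0\big)\,dz .
\]
We have $W_i''=-\xi_iS$. The $\xi_i$ are analytic, so they are independent on $[z_0,z_1]$, and therefore so are the $W_i$. Hence the vectors $W(t)$ span $\R^M$. Since $W(z_0)=0$ and $W_1(z_1)>0$, we can choose a basis $W(t_1),\ldots,W(t_M)$ with $z_0<t_1<\cdots<t_M=z_1$. These points define the partition.
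\end{proof}

\section{Non-identifiability of the Tree Topology}\label{sec:topology}

In this section we prove our first main result. We place three taxa so that their three shifts are close together and equally spaced. A change of history that leaves the middle distance fixed then moves the outer two in opposite directions. This has the same effect as moving a cherry from one outer pair to the other.

\begin{theorem}\label{thm:main}
Let $K$ be a flexible set of $r$ word lengths, and let $p\geq2r$. Let $T$ be a species tree with $n\geq4$ leaves that contains a three-leaf clade $((a,b),c)$, and let $T'$ be obtained by replacing this clade with $((a,c),b)$. Then there are nonempty open sets $O\subseteq\Theta_{T,p}$ and $O'\subseteq\Theta_{T',p}$, and a diffeomorphism $\iota:O\to O'$, such that
\[
\Phi_{K,T'}\circ\iota=\Phi_{K,T}\quad\text{on }O.
\]
Moreover, given $\delta>0$, we can arrange that $O$ contains a point $x$ with one population size per edge, and that the sizes in $\iota(x)$ differ from those in $x$ on only two edges, by factors between $1-\delta$ and $1+\delta$.
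\end{theorem}

\begin{proof}
In each tree, let $u$ be the parent of the cherry in the clade, and let $v$ be the parent of $u$. Since $n\geq4$, the vertex $v$ is not the root. Every vertex will have the same height in both trees, with $z(u)=0$.

Choose any admissible heights for the vertices other than $a,b,c$, and one positive rate for each stem other than that of $u$. On the stem of $u$, start with rate zero. Then $S_u=S_v$, and we use this function as $S$ in \eqref{eq:Lambda}. Fix $\alpha>0$ and let $\beta=2\alpha$. For $0<\epsilon<\alpha$, set
\[
\alpha_a=\alpha,\qquad\alpha_b=\alpha+\epsilon,\qquad\alpha_c=\alpha-\epsilon.
\]
The pairs $ab$, $bc$ and $ac$ then have shifts $\beta+\epsilon$, $\beta$ and $\beta-\epsilon$.

Write $\Lambda=\Lambda_\beta$ and $\dot\Lambda=\partial\Lambda_\beta/\partial\beta$. Flexibility says that the functions $w_{k,\beta}$ and $\partial w_{k,\beta}/\partial\beta$ are linearly independent. Lemma \ref{lem:steps} therefore provides two spaces of step functions, neither depending on $\epsilon$:
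\begin{itemize}
\item a space $U$ on the stem of $v$, with $2r$ steps, on which $(\Lambda,\dot\Lambda):U\to\R^{2r}$ is an isomorphism;
\item a space $V$ on the stem of $u$, with $r$ steps, on which $\Lambda:V\to\R^r$ is an isomorphism.
\end{itemize}
The space $V$ contains the indicator function $\one$ of the stem of $u$.

Add $q\in U$ and $h\in V$ to the rates. Let $\Psi(q,h)$ and $\Psi'(q,h)$ be the resulting vectors $(g(a,b),g(b,c),g(a,c))\in\R^{3r}$ for $T$ and for $T'$. These maps are analytic near the origin, and $\Psi(0,0)=\Psi'(0,0)$. Only the cherry is affected by $h$, so their derivatives at the origin are
\begin{align*}
J(q,h)&=\big(\Lambda_{\beta+\epsilon}(q+h),\ \Lambda_\beta(q),\ \Lambda_{\beta-\epsilon}(q)\big),\\
J'(q,h)&=\big(\Lambda_{\beta+\epsilon}(q),\ \Lambda_\beta(q),\ \Lambda_{\beta-\epsilon}(q+h)\big).
\end{align*}

\emph{The linear problem.} Define an invertible map on $\R^{3r}$ by
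\[
E_\epsilon(y_+,y_0,y_-)=(y_+-y_0,\ \epsilon y_0,\ y_--y_0).
\]
As $\epsilon\to0$, we have the following limits of linear maps on $U\times V$:
\begin{align}
E_\epsilon J(q/\epsilon,h)&\longrightarrow\big(\dot\Lambda q+\Lambda h,\ \Lambda q,\ -\dot\Lambda q\big),\label{eq:limT}\\
E_\epsilon J'(q/\epsilon,h)&\longrightarrow\big(\dot\Lambda q,\ \Lambda q,\ -\dot\Lambda q+\Lambda h\big).\label{eq:limT2}
\end{align}
Both limits are invertible, by the choice of $U$ and $V$. So $J$ and $J'$ are invertible for small $\epsilon$, and we can define
\[
(q_\epsilon,h_\epsilon)=(J')^{-1}J(0,\one).
\]
The map in \eqref{eq:limT} sends $(0,\one)$ to $(\Lambda\one,0,0)$. If the map in \eqref{eq:limT2} sends $(q,h)$ to the same vector, then adding its first and third components gives $\Lambda h=\Lambda\one$, so $h=\one$. It follows that $h_\epsilon\to\one$ as $\epsilon\to0$. Fix $\epsilon$ so small that $J$ and $J'$ are invertible, $h_\epsilon$ is positive on the stem of $u$, and $1/h_\epsilon$ is within $\delta/2$ of $1$ there.

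\emph{The exact solution.} By the inverse function theorem, for small $\sigma$ the equation $\Psi'(q,h)=\Psi(0,\sigma\one)$ has an analytic solution
\begin{equation}\label{eq:curve}
(q(\sigma),h(\sigma))=\sigma(q_\epsilon,h_\epsilon)+O(\sigma^2).
\end{equation}
For small $\sigma>0$, all rates in both trees are positive. After subdividing every stem into $p$ epochs, we obtain points $x\in\Theta_{T,p}$ and $x'\in\Theta_{T',p}$. The point $x$ has one size per edge. By \eqref{eq:curve}, the sizes in $x'$ satisfy the last assertion of the theorem once $\sigma$ is small enough. By continuity, the derivatives of $\Psi$ and $\Psi'$ are still invertible at these points.

\emph{The open sets.} Near $x$ and $x'$, use the heights of vertices and epoch boundaries, together with the rates, as coordinates. Regard $U$ and $V$ as subspaces of the rate coordinates, choose a complement, and write all the coordinates as $(q,h,y)$. The points $x$ and $x'$ have the same $y$. Distances for pairs not contained in $\{a,b,c\}$ do not involve the stems of $u$ and $v$. They depend only on $y$, by the same formula in both trees.

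The maps
\[
(q,h,y)\mapsto(\Psi(q,h,y),y)\qquad\text{and}\qquad(q,h,y)\mapsto(\Psi'(q,h,y),y)
\]
are local diffeomorphisms at $x$ and $x'$, respectively, and they send these points to the same value. The first map followed by the inverse of the second is the required $\iota$.
\end{proof}

The trees $T$ and $T'$ differ as unrooted trees: for any fourth leaf $o$, they display $ab|co$ and $ac|bo$. Since diffeomorphisms preserve null sets, $K$ does not generically identify the tree. The dimension criterion of \cite[Section 4]{DS} fails as well, because an analytic map on a connected domain attains its maximal rank on every nonempty open subset.

\begin{example}
Under the Kimura 2-parameter model with unequal rates, Theorem \ref{thm:main} applies to $K=\{1,\ldots,m\}$. So two different trees can agree in every expected $k$-mer distance that is defined for genes of length $m$.

Under the Jukes-Cantor model, it applies to the set of all even lengths up to $m$. It also applies to every pair $\{k,l\}$ with $2\leq k\leq l-2$, using four epochs per edge. With a single population size, such a pair determines all the parameters \cite[Section 5]{DS}.
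\end{example}

The ambiguity can occur in many places at once, and for special parameters it can occur at any edge.

\begin{corollary}\label{cor:many}
Let $K$ be flexible, $p\geq2r$ and $n\geq4$. There are $2^{\lfloor n/3\rfloor}$ species trees with distinct unrooted topologies, and a nonempty open set of parameters on one of them, such that each resulting distance array is produced by all of these trees.
\end{corollary}

\begin{proof}
Take a tree with $\lfloor n/3\rfloor$ three-leaf clades. The construction at one clade uses only that clade and the history above it. The exchange $\iota$ alters only two stems, and neither lies above another of these clades. So the constructions can be carried out together, and the exchange can be made at any subset of the clades.
\end{proof}

\begin{corollary}\label{cor:nni}
Let $K$ be flexible. Any two unrooted binary trees that differ by one nearest neighbor interchange have rootings $T$ and $T'$ with $\calm_{K,T}\cap\calm_{K,T'}\neq\emptyset$.
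\end{corollary}

\begin{proof}
Root the trees so that the interchange replaces a proper clade $((A,B),C)$ with $((A,C),B)$. Collapse $A,B,C$ to leaves $a,b,c$, and take the family of solutions \eqref{eq:curve}. Now restore the three subtrees, giving all leaves of $A$ depth $\alpha_a$, and similarly for $B$ and $C$. All distances agree, except possibly those within $A$, within $B$ or within $C$.

Fix $0<\rho<\alpha-\epsilon$. Place the inner vertices of the three subtrees below height $-\rho$, and use the same heights and rates below $-\rho$ in both trees. On the stems of the subtrees, use rate $1$ on $[-\rho,0]$ and rate $\sigma$ on any part above height $0$.

Suppose that $|A|\geq2$. Let $G\in\R^r$ be the distance vector of two leaves of $A$, conditional on their lineages not having coalesced below $-\rho$. Each distance within $A$ is an affine function of $G$, and this function is the same in both trees. The values of $G$ in the two trees are analytic in $\sigma$ and agree at $\sigma=0$. By Lemma \ref{lem:steps}, the derivative of $G$ with respect to suitable step changes of the rate on $[-\rho,0]$ is invertible. By the implicit function theorem, for small $\sigma$ a small change of this kind in $T'$ makes the two values equal. This change affects only pairs within $A$. Treat $B$ and $C$ in the same way.
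\end{proof}

The proof of Theorem \ref{thm:main} uses only that the coefficients $\nu_j$ in \eqref{eq:phi} are positive. It therefore applies also to the per-gene mismatch counts used, under the Jukes-Cantor model, in \cite{MR,DMNR}.

\begin{corollary}
Let $d\geq2$, let the genes have length $m$, and let $p\geq2m$. For $T$ and $T'$ as in Theorem \ref{thm:main}, there is a diffeomorphism between nonempty open subsets of $\Theta_{T,p}$ and $\Theta_{T',p}$ that preserves, for each pair of species, the entire distribution of the number of differing sites in a gene.
\end{corollary}

\begin{proof}
Given $\tau_{ij}=\tau$, the number of matching sites is binomial with success probability $\chi(\tau)=\sum_s\pi^s(e^{Q\tau})_{ss}$. Its unconditional distribution is determined by the first $m$ moments of $\chi(\tau_{ij})$. By reversibility, $Q$ is diagonally similar to a symmetric matrix. The spectral projections of that matrix have nonnegative diagonals and positive traces. Hence $\chi/\chi(\infty)$ has the form \eqref{eq:phi}, with the same $\lambda_j$ and with positive coefficients. Apply Lemma \ref{lem:flexible} and Theorem \ref{thm:main} to this function, with $K=\{1,\ldots,m\}$.
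\end{proof}

\section{Distances Produced by Every Tree}\label{sec:all}

In this section we show that a whole clade can be hidden, and that its size grows with the shortest word length in use.

\begin{theorem}\label{thm:all}
Let $k=\min K$ and $s\geq3$. Suppose that either
\begin{enumerate}
\item[(a)] $Q$ is nonresonant and $\binom s2\leq\binom{k+d-1}{d-1}$, or
\item[(b)] $K=\{k\}$ and $\binom s2\leq D_k$.
\end{enumerate}
Let $T$ be a species tree with a clade $C$ of $s$ leaves, and let $\theta,\delta>0$. There are edge lengths on $T$ with the following property. The distances produced by $T$ with the single population size $\theta$ are also produced by every tree obtained by replacing the subtree on $C$ with another rooted binary tree. The replacement trees have size $\theta$ outside the stem of $C$, and piecewise constant sizes within $\delta$ of $\theta$ on that stem.

If $s=n$, then the intersection of the sets $\calm_{K,T}$ over all species trees $T$ on $n$ leaves contains a nonempty open subset of $\R^{r\binom n2}$.
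\end{theorem}

\begin{proof}
Put the top vertex of $C$ at height $0$, and choose any admissible heights outside $C$. Choose depths $\alpha_i>0$ for $i\in C$ so that the $N=\binom s2$ sums $\alpha_i+\alpha_j$ are distinct. Let $[0,z_1]$ be an interval in the stem of $C$, and use $S(z)=\exp(-\max(z,0)/\theta)$ in \eqref{eq:Lambda}. By Lemmas \ref{lem:shifts} and \ref{lem:steps}, there is a space $U$ of step functions on $[0,z_1]$ for which
\begin{equation}\label{eq:iso}
q\longmapsto\big(\Lambda_{\alpha_i+\alpha_j}(q)\big)_{\{i,j\}\subseteq C}
\end{equation}
is an isomorphism onto $\R^{rN}$.

Let $R$ be any rooted binary tree on $C$. Give each of its non-pendant edges length $\sigma$, keeping its top vertex at height $0$ and its leaves at depths $\alpha_i$. Use rate $1/\theta$ everywhere, and add $q\in U$ on the stem of $C$. These are admissible parameters when $\sigma>0$ and $q$ are small. Distances for pairs not contained in $C$ do not depend on $R$, $q$ or $\sigma$.

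Let $\Psi_R(q,\sigma)\in\R^{rN}$ collect the distances within $C$. This map is analytic near $(0,0)$. The restriction $\Psi_R(q,0)$ does not depend on $R$, and its derivative at $q=0$ is \eqref{eq:iso}. Let $R_0$ be the subtree of $T$ on $C$. The implicit function theorem gives functions $q_R(\sigma)$, tending to $0$ with $\sigma$, such that
\[
\Psi_R(q_R(\sigma),\sigma)=\Psi_{R_0}(0,\sigma).
\]
There are finitely many trees $R$, so one small $\sigma>0$ serves for all of them. This proves the first statement.

For small $\sigma$, each map $\Psi_R(\cdot,\sigma)$ is a local diffeomorphism at $q_R(\sigma)$. Its values at admissible parameters therefore fill a neighborhood of $\Psi_{R_0}(0,\sigma)$. When $s=n$, this gives the second statement.
\end{proof}

\begin{example}
For almost every reversible DNA model we have $d=3$, and condition (a) reads $s\leq k+2$. Thus all the word lengths from $6$ to $m$ together can fail to exclude any of the $10{,}395$ unrooted binary trees on $8$ taxa. The length $6$ alone has $D_6=83$, so it can fail to exclude any tree on $13$ taxa.

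For almost every reversible amino acid model we have $d=19$. The lengths $1,\ldots,m$ can then fail to exclude any tree on $6$ taxa, and the lengths $3,\ldots,m$ any tree on $52$ taxa.
\end{example}

A dimension count shows that the orders of magnitude are correct.

\begin{proposition}\label{prop:dimension}
Let $l=\max K$, and suppose that $r\lfloor n_0^2/4\rfloor>D_l+n_0$. For every $n\geq n_0$, some species tree $T$ on $n$ leaves has a set $\calm_{K,T}$ of measure zero. In particular, if $L=4$ and $K=\{k,\ldots,2k\}$, then the last conclusion of Theorem \ref{thm:all} is false for all $n\geq3k+3$.
\end{proposition}

\begin{proof}
Take a tree in which the root $v$ separates a set of $\lfloor n_0/2\rfloor$ leaves from a set of $\lceil n_0/2\rceil$ leaves. There are $r\lfloor n_0^2/4\rfloor$ distances between these two sets. By \eqref{eq:laplace}, they are smooth functions of $n_0$ depths and the $D_l$ numbers $\E[e^{-2\gamma Z_v}]$, $\gamma\in\Gamma_l$. So they lie in a set of measure zero.

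In the special case, $r=k+1$ and $D_{2k}<\binom{2k+3}{3}<\frac43r^3$. With $n_0=3r$, it suffices that $(9r^2-1)/4>\frac43r^2+3$. This holds for all $r\geq2$.
\end{proof}

For a single word length $k$ and any $Q$, the largest $n$ for which all trees share an open set of distances is thus between $\sqrt{2D_k}-O(1)$ and $2\sqrt{D_k}+O(1)$. Under the Jukes-Cantor model it has order $\sqrt k$.

\section{What Remains Identifiable}\label{sec:positive}

In this section we show that Theorem \ref{thm:main} is sharp in three respects: the class of substitution models, the need for a number of epochs that grows with $r$, and, when $d=2$, the size of the splits that are lost.

\begin{theorem}\label{thm:dichotomy}
For $n\geq4$ and a known reversible $Q$, the following are equivalent.
\begin{enumerate}
\item[(i)] $Q$ is equal-input.
\item[(ii)] The set $\{1\}$ identifies the tree on $n$ taxa for every number of epochs.
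\item[(iii)] Some finite set of word lengths generically identifies the tree on $n$ taxa for every number of epochs.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (ii) implies (iii). By Lemma \ref{lem:flexible} and Theorem \ref{thm:main}, (iii) implies (i).

That (i) implies (ii) is essentially \cite[Theorem 3]{DNR}; see also \cite[Section 7]{ALR}. We include the argument. Let $d=1$ and $\lambda=\lambda_1$, and put
\[
\zeta(v)=-\frac1{2\lambda}\log\E\big[e^{-2\lambda Z_v}\big]>z(v).
\]
If $v$ is the most recent common ancestor of $i$ and $j$, then \eqref{eq:laplace} gives
\[
-\frac1\lambda\log\frac{g_1(i,j)-1}{\nu_1}=2\zeta(v)+\alpha_i+\alpha_j .
\]
Let $u$ be a non-leaf child of $v$. With positive probability $Z_u<z(v)$, and otherwise $Z_u$ is distributed as $Z_v$. Hence $\zeta(u)<\zeta(v)$. The right side above is therefore the path metric of $T$ after each non-leaf vertex $v$ is moved to height $\zeta(v)$. All its edge lengths are positive, so it determines the unrooted tree \cite{SS}.
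\end{proof}

If the number of epochs is bounded in advance, then finitely many word lengths do suffice. The proof counts sign changes, following the method of Bhaskar and Song \cite{BS} for allele frequency spectra.

\begin{proposition}\label{prop:epochs}
For any reversible $Q$, any set of $r\geq2p(n-1)$ word lengths identifies the tree on $n$ taxa with $p$ epochs.
\end{proposition}

\begin{proof}
Suppose that two parameter choices give the same $g(i,j)$, and let $F$ and $F'$ be the corresponding distribution functions of $\tau_{ij}$. The function $-\log(1-F)$ is continuous and piecewise linear. It vanishes exactly on $(-\infty,t_{ij}]$ and has at most $p(n-1)$ breakpoints. The same holds for $F'$, with $t'_{ij}$ in place of $t_{ij}$. The difference of these two functions is initially zero and then has at most $2p(n-1)\leq r$ linear pieces. Hence $F-F'$ changes sign at most $r-1$ times.

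Suppose that $F\neq F'$, and let the sign changes occur at $\tau_1<\cdots<\tau_s$. Using $s+1$ of the monomials $y^{k-1}$, $k\in K$, choose a nonzero polynomial $P$ that vanishes at $\phi(\tau_1),\ldots,\phi(\tau_s)$. By Descartes' rule of signs, these zeros are simple and $P$ has no other positive zeros. So $P(\phi)\,\phi'\,(F-F')$ does not change sign, and its integral is nonzero. But equality of the distances says that $\int\phi^{k-1}\phi'\,(F-F')\,d\tau=0$ for every $k\in K$, a contradiction.

Thus $F=F'$ and $t_{ij}=t'_{ij}$ for every pair. These numbers determine the unrooted tree.
\end{proof}

For $d\geq2$ and $n\geq4$, the least number of word lengths that identifies the tree with $p$ epochs is therefore greater than $p/2$ and at most $2p(n-1)$. For fixed $n$ it has order $p$.

Finally, large splits are generically identifiable from a single word length, however many epochs there are. We use a rank test, in the spirit of the flattenings of site pattern distributions in \cite{CK}. For $C\subseteq[n]$, let $G_C$ be the matrix with entries $g_k(i,j)-1$, for $i\in C$ and $j\notin C$.

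\begin{proposition}\label{prop:rank}
Fix $k$, $p$ and $T$, and suppose that both $C$ and its complement have more than $D_k$ elements. If they form a split of $T$, then $\operatorname{rank}G_C\leq D_k$. Otherwise $\operatorname{rank}G_C>D_k$ outside a subset of $\Theta_{T,p}$ of measure zero.
\end{proposition}

\begin{proof}
Write $D=D_k$. One side of any split of $T$ is a clade, and by symmetry we may take it to be $C$. For $i\in C$ and $j\notin C$, the most recent common ancestor does not depend on $i$. So \eqref{eq:laplace} expresses $G_C$ as a sum of $D$ matrices of rank one.

Now suppose that $C$ does not define a split of $T$. Since $T$ is binary, it has a clade $Y$ whose split is incompatible with that of $C$ \cite{SS}. Choose $D+1$ rows of $G_C$, including some $i_1\in Y$ and $i_2\notin Y$. Choose $D+1$ columns, including some $j_1\in Y$ and $j_2\notin Y$. The corresponding minor is analytic, so it suffices to show that it is nonzero at one limit of admissible parameters.

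Use a single population size $\theta$. Put the non-leaf vertices of the subtree on $Y$ at height $-\sigma$, and all other non-leaf vertices at height $0$. Choose positive depths with $\alpha_{i_1}=\alpha_{i_2}$ and $\alpha_{j_1}=\alpha_{j_2}$, and with no other equalities. The entries are
\[
\sum_{\gamma\in\Gamma_k}B_\gamma e^{-\gamma t_{ij}},\qquad B_\gamma=\frac{\kappa_{k,\gamma}}{1+2\gamma\theta}>0,
\]
where $t_{ij}=\alpha_i+\alpha_j-2\sigma$ if $i,j\in Y$, and $t_{ij}=\alpha_i+\alpha_j$ otherwise.

Subtract row $i_2$ from row $i_1$, and then column $j_2$ from column $j_1$. The new row and column are $O(\sigma)$. Their common entry is
\[
\sum_\gamma B_\gamma e^{-\gamma(\alpha_{i_1}+\alpha_{j_1})}\big(e^{2\gamma\sigma}-1\big)=\omega\sigma+O(\sigma^2),\qquad\omega>0.
\]
At $\sigma=0$, the complementary $D\times D$ block is the product of $(e^{-\gamma\alpha_i})_{i,\gamma}$, $\operatorname{diag}(B_\gamma)$ and $(e^{-\gamma\alpha_j})_{\gamma,j}$. The outer factors are nonsingular, because a nonzero exponential sum with at most $D$ terms has fewer than $D$ real zeros. So the minor is a nonzero multiple of $\sigma$ plus $O(\sigma^2)$, and it is nonzero for small $\sigma>0$.
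\end{proof}

When $d=2$, Proposition \ref{prop:rank} with $k=1$ generically identifies every split with at least three taxa on each side. By Theorem \ref{thm:main}, no finite set of word lengths extends this to cherries for all numbers of epochs. By Corollary \ref{cor:nni}, the word ``generically'' cannot be dropped, even for large splits.

\section{Discussion}\label{sec:discussion}

The two extensions proposed in \cite{DS} cannot be combined without a restriction, such as a bound on the number of changes in population size. In our examples the expected distances agree exactly, so no estimator based only on their limiting values can be consistent for both trees. The number of genes does not matter.

The failure belongs to the distance, and the $k$-mer counts themselves still contain the tree. The trace in Proposition \ref{prop:ars} adds up the contributions of different eigenvalues, which respond differently to the population history. They can be kept apart, as \cite[Proposition 4.1]{ARS} suggests. Let $\psi$ be a right eigenvector of $Q$ with eigenvalue $-\lambda\neq0$, normalized by $\sum_s\pi^s\psi_s^2=1$. The $1$-mer vectors then satisfy
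\[
\E\big[(\psi\cdot X_i-\psi\cdot X_j)^2\big]=2m\big(1-\E[e^{-\lambda\tau_{ij}}]\big).
\]
The argument for Theorem \ref{thm:dichotomy} recovers the tree from these numbers, for every known reversible $Q$ and every number of epochs. This statistic needs no alignment either, and it is the safer choice when sizes may change.

Several questions remain. Our constructions are local, and it would be useful to know how long a hidden edge can be for a given $K$. For $d\geq3$, we have not found the exact size of the smallest splits that are generically identifiable. For the Jukes-Cantor model, we have not classified the sets of word lengths that omit $1$ but contain consecutive integers.

\end{document}
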